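# Optimal Energy Discrepancy with Finitely Many Negatives via Heat Equations at Random Times

Claude

*Autonomous unpublished manuscript*

## Abstract

Energy discrepancy trains an energy-based model $p\propto e^{-U}$ by contrasting each data point with $M$ perturbed samples. For heat-equation perturbations and $M=\infty$, it tends to maximum likelihood as the diffusion time grows. In this work, we ask which perturbation is best when $M$ is finite. For high-dimensional exponential families with a fixed number of parameters, we show that the best locally uniform efficiency of a symmetric perturbation converges to the minimax risk for estimating a normal mean in $[-\tau,\tau]$, where $\tau=\lim\log M/(2\sqrt{\operatorname{Var}U})$. For weakly dependent local models in dimension $d$, constant efficiency therefore takes $\exp(\Theta(\sqrt d))$ negatives. A heat kernel at any fixed time needs $\exp(\Omega(d))$. Randomised heat flows attain the optimal order, and they attain the exact optimum for the temperature of a model with i.i.d. coordinates. Skipping the perturbation half of the time already raises the information about the temperature from $O(\log M)$ to $(\frac14+o(1))\log^2M$, the largest possible value.

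## 1 Introduction

The likelihood of an energy-based model (EBM) contains an intractable normalising constant. Energy discrepancy (Schröder et al., 2023) avoids this constant by comparing the energy of a data point with the energies of perturbed samples. Schröder, Ou, Li and Duncan (2024) construct such perturbations on discrete spaces from heat equations on graphs. They prove that the exact loss approaches the maximum likelihood loss exponentially fast in the diffusion time $t$.

However, the loss used in training has only $M$ negative samples, and long diffusions make these uninformative. The same authors report that on binary images the loss quickly becomes constant unless the perturbation is very small. This raises a design question which, to our knowledge, has not been studied: *given $M$ negatives, how much of the Fisher information can any perturbation retain, and does the heat kernel retain that much?*

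In this work, we answer this question with the following contributions: 1) We determine the optimal efficiency over all symmetric perturbations in high dimension. It equals the minimax risk of the bounded normal mean problem. 2) We show that the heat kernel falls far short of this optimum for every choice of $t$. 3) We show that randomising the heat flow restores the optimal order. For i.i.d. coordinates, we identify an optimal graph and show that the optimal law of the time is a least favourable prior.

## 2 Preliminaries

Let $\mathcal X$ be finite and $p_\theta\propto\exp(-U_\theta)$, where $U_\theta=\theta^\top T$ and $T:\mathcal X\to\mathbb R^k$. We assume that the Fisher information $I(\theta)=\operatorname{Cov}_\theta(T)$ is invertible. A *perturbation* is a symmetric Markov kernel, $q(y|x)=q(x|y)$.

For a data point $x_0\sim p_\theta$, draw $y\sim q(\cdot|x_0)$ and then independent negatives $x_1,\dots,x_M\sim q(\cdot|y)$. The energy discrepancy loss is the average over $N$ data points of

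$$
\log\Big(w+\sum_{j=1}^M e^{U_\theta(x_0)-U_\theta(x_j)}\Big).\tag{1}
$$

We take $w=1$, the value reported in the experiments of Schröder et al. (2024).

Let $W$ consist of $y$ and a uniformly shuffled copy $(z_0,\dots,z_M)$ of $(x_0,\dots,x_M)$. By symmetry, the unshuffled sample has probability $p_\theta(x_0)\prod_{j=0}^Mq(x_j|y)$. Given $W$, the data point is therefore at position $j$ with probability

$$
\pi_j=\frac{e^{-U_\theta(z_j)}}{\sum_{i=0}^M e^{-U_\theta(z_i)}}.\tag{2}
$$

Thus (1) is a convex conditional negative log-likelihood, as in ranking noise-contrastive estimation (Ma and Collins, 2018). At the true parameter, its gradient covariance and its expected Hessian both equal $J=\mathbb E\operatorname{Cov}(T(x_0)\mid W)$. If $J$ is invertible, the minimiser satisfies $\sqrt N(\hat\theta-\theta)\Rightarrow\mathcal N(0,J^{-1})$.

**Definition 1 (Efficiency).** Write $\operatorname{mmse}(F\mid Y)=\mathbb E\operatorname{Var}(F\mid Y)$. The *retained information* in direction $f:\mathcal X\to\mathbb R$ and the *efficiency* relative to maximum likelihood are

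$$
\mathcal J(f)=\operatorname{mmse}(f(x_0)\mid W),\qquad
\operatorname{eff}(q,M;\theta)=\min_{u\ne0}\frac{\mathcal J(u^\top T)}{\operatorname{Var}_\theta(u^\top T)}\in[0,1].
$$

The direction $f=U_\theta$ corresponds to the inverse temperature. Reeb and Wolf (2015, Theorem 8) show that every distribution $\pi$ on $M+1\ge2$ points satisfies $\operatorname{Var}_\pi(\log\pi)\le\frac14\log^2M+1$. Applied to (2), this gives

$$
\mathcal J(U_\theta)\le\tfrac14\log^2M+1\qquad\text{for every perturbation.}\tag{3}
$$

## 3 Optimal Efficiency of Energy Discrepancies

We consider a sequence of models indexed by $d$, with $k$ fixed and reference parameters $\theta_*$. We write $p=p_{\theta_*}$, $U=U_{\theta_*}$ and $I=I(\theta_*)$.

**Assumption 1.** As $d\to\infty$, the variance $v_d=\operatorname{Var}_pU$ tends to infinity. The standardised statistic $Z=I^{-1/2}(T-\mathbb E_pT)$ satisfies $\log\mathbb E_pe^{h^\top Z}\to|h|^2/2$ for every $h\in\mathbb R^k$.

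This is local asymptotic normality. It holds, for example, for $d$ i.i.d. non-uniform categorical coordinates. Since the perturbation is chosen before the parameter is known, we require it to work throughout

$$
\Theta_{d,H}=\{\theta:|I^{1/2}(\theta-\theta_*)|\le H\}.
$$

The answer involves a classical quantity. Let $\zeta$ denote a standard normal variable independent of everything else, and define

$$
\rho(\tau)=\inf_\delta\sup_{0\le m\le2\tau}\mathbb E\big(\delta(m+\zeta)-m\big)^2,\qquad\rho(\infty)=1.
$$

We use the following known facts (Ghosh, 1964; Casella and Strawderman, 1981; Bickel, 1981).

- For finite $\tau$, the risk $\rho(\tau)$ is the maximum of $\operatorname{mmse}(V\mid V+\zeta)$ over random variables $V\in[0,2\tau]$.
- The maximising law, called the least favourable prior, has finite support. Its posterior mean attains the infimum over $\delta$.
- For $\tau\le1.05$ this prior is uniform on $\{0,2\tau\}$. As $\tau\to\infty$, one has $\rho(\tau)=1-\pi^2/\tau^2+o(\tau^{-2})$.

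**Theorem 1 (Optimal efficiency).** *Let Assumption 1 hold and let $\log M/(2\sqrt{v_d})\to\tau\in[0,\infty]$. Then*

$$
\lim_{H\to\infty}\ \limsup_{d\to\infty}\ \sup_q\ \min_{\theta\in\Theta_{d,H}}\operatorname{eff}(q,M;\theta)=\rho(\tau),
$$

*where the supremum is over all perturbations. The same holds with $\liminf$ in place of $\limsup$.*

When $v_d\asymp d$, the optimal efficiency passes from zero to one at $M=\exp(\Theta(\sqrt d))$. By (3), this many negatives are necessary even for a perturbation tuned to the exact true parameter.

The bounded normal mean arises from two competing requirements. The loss retains exactly the information that $W$ hides, so the perturbation should disguise the energy of the data point by a random shift. By (2), however, candidates more than about $\log M$ above the lowest energy carry negligible weight. The task is thus to hide a Gaussian variable behind a shift confined to an interval of length $2\tau$, and the least favourable prior is the best such shift. The proof is given in Appendix A.2.

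## 4 Heat Equations at Fixed and Random Times

The kernel constructed for Theorem 1 samples from conditioned versions of the model, which is usually intractable. We now study heat flows on $\mathcal X=\{1,\dots,S\}^d$. All constants are independent of $d$, $M$ and $t$.

A function is *local* if, for some constant $B$, it is a sum of terms bounded by $B$, each involving between one and $B$ coordinates, with each coordinate involved in at most $B$ terms.

A *local generator* $\Delta$ is a symmetric rate matrix on $\mathcal X$ whose jumps change one coordinate. The rates at each coordinate are at most $B$ and depend on at most $B$ coordinates, and each coordinate affects the rates at no more than $B$ coordinates. The main example is the *product generator* $\Delta=\sum_lR^{(l)}$, in which a fixed symmetric rate matrix $R$ acts on each coordinate $l$. This covers the uniform, cyclical, ordinal and Bernoulli perturbations.

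**Assumption 2.** For constants $C_0,\sigma>0$:

- (a) The energy $U$ and the generator $\Delta$ are local.
- (b) Every $f$ satisfies $\log\mathbb E_pe^{f-\mathbb E_pf}\le C_0\sum_l\operatorname{osc}_l(f)^2$, where $\operatorname{osc}_l(f)$ is the largest change in $f$ caused by changing coordinate $l$.
- (c) $\mathbb E_p[\Delta U]\ge\sigma d$.

Condition (b) expresses weak dependence. It holds for product measures, uniformly contracting Markov chains (Paulin, 2015), and Gibbs measures whose Dobrushin matrix has row and column sums bounded by a constant below one (Külske, 2003). Condition (c) says that the flow initially produces entropy at a positive rate per coordinate.

Define $G=\Delta p/p$, the score of the heat flow with respect to time at $t=0$. By symmetry of $\Delta$,

$$
\mathbb E_pG=0,\qquad\mathbb E_p[fG]=\mathbb E_p[\Delta f].\tag{4}
$$

The function $G$ is local, and local functions have variance $O(d)$ by (b). Together with (c) and Cauchy–Schwarz, this gives $\operatorname{Var}_pU\asymp\mathbb E_pG^2\asymp d$.

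### 4.1 Fixed Times

**Theorem 2 (Fixed time).** *Let Assumption 2 hold for a product generator, and let $q=e^{t\Delta}$. There are constants $c,C>0$ such that for all large $d$, all $t>0$ and all $M\ge1$,*

$$
\mathcal J(U)\le\min\{Cs,\ 2Me^{-cs}\},\qquad s=d\min(t,1).
$$

*Consequently, $\sup_t\mathcal J(U)=O(\log(M+1))$ and $\sup_t\operatorname{eff}(e^{t\Delta},M;\theta_*)=O(\log(M+1)/d)$.*

A fixed time therefore needs $\exp(\Omega(d))$ negatives to reach constant efficiency. The bound also decays exponentially once the perturbation changes more than a constant multiple of $\log M$ coordinates. This is consistent with the flip probability $0.001\approx1/d$ that Schröder et al. (2024) select for images. The proof is given in Appendix A.3.

### 4.2 Random Times

For a random time $t$, the mixture $q=\mathbb Ee^{t\Delta}$ is again a perturbation. It is used with the unchanged loss (1), drawing a fresh time for $y$ and for each negative.

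**Theorem 3 (Random time).** *Let Assumption 2 hold and let $d,M\to\infty$.*

*(i) Suppose that $\log M=o(\sqrt d)$. For $q=\frac12(\mathrm{id}+e^{t\Delta})$ with $t=(\log M-\log^{2/3}M)/\mathbb E_p[\Delta U]$,*

$$
\mathcal J(U)=\big(\tfrac14+o(1)\big)\log^2M.
$$

*(ii) Suppose that $\log M/(2\sqrt{v_d})\to\tau\in(0,\infty)$ and $\operatorname{Corr}_p(U,G)\to r$. Let $V$ have a fixed law with finite support in $[0,2\tau/r)$, and let $g_d\sim(\mathbb E_pG^2)^{1/2}$. For $q=\mathbb E\exp(V\Delta/g_d)$,*

$$
\mathcal J(U)/v_d\longrightarrow r^2\operatorname{mmse}(V\mid V+\zeta).
$$

*The supremum of this limit over such $V$ is $r^2\rho(\tau/r)$.*

Part (i) attains the universal bound (3), including its leading constant. Fresh times are essential. If one random time is shared by $y$ and all negatives, then $\mathcal J$ is an average of fixed-time values and the logarithmic bound of Theorem 2 still applies.

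**Choice of graph.** In part (ii), the graph matters only through the correlation $r\in(0,1]$. For i.i.d. coordinates, this correlation can be made equal to one.

**Corollary 1 (An optimal heat flow).** *Let $p_\theta=\mu_\theta^{\otimes d}$ with $\mu_\theta\propto e^{-\theta\varphi}$ and $\varphi$ non-constant. Fix $\theta_*>0$, write $\mu=\mu_{\theta_*}$, and use the product generator with off-diagonal rates*

$$
R_{ab}=\mu(a)\mu(b)\,\frac{\log\mu(a)-\log\mu(b)}{\mu(a)-\mu(b)},\tag{5}
$$

*extended continuously to ties. Let $\log M/(2\sqrt{v_d})\to\tau\in(0,\infty)$. For every $\varepsilon>0$, there is a random time whose limiting efficiency is at least $\rho(\tau)-\varepsilon$, uniformly on each $\Theta_{d,H}$.*

The time is a least favourable prior, slightly contracted and divided by $\sqrt{v_d}$. By Theorem 1, no perturbation improves on this value.

**Several parameters.** Randomising the graph gives the optimal order in all directions at once. For a jump $x\to x'$, write $\partial f=f(x')-f(x)$. Suppose that each $T_i$ is local, and let the constant $b$ bound all $|\partial T_i|$. Define $2k^2$ local generators by the off-diagonal rates

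$$
\Delta_{ij\pm}(x,x')=\Delta(x,x')\big(1\pm b^{-2}\,\partial T_i\,\partial T_j\big).
$$

These rates are symmetric and do not depend on $\theta$. We require that every parameter direction is visible through jumps that change the energy. Precisely, for some $c_0>0$ and all unit vectors $u$,

$$
\mathbb E_{x\sim p}\sum_{x'\ne x}\Delta(x,x')\,\partial U\,(u^\top\partial T)^2\ge c_0d.\tag{6}
$$

**Theorem 4 (Optimal order in all directions).** *Fix $\theta_*\neq0$. Let each $T_i$ be local, and let Assumption 2 and (6) hold. Let $A$ be uniform on the labels $(i,j,\pm)$, and set $q=\mathbb Ee^{t\Delta_A}$ with $t=\kappa\min(\log M,\sqrt d)/d$. For a sufficiently small constant $\kappa>0$, as $d,M\to\infty$,*

$$
\operatorname{eff}(q,M;\theta_*)\asymp\sup_{q'}\operatorname{eff}(q',M;\theta_*)\asymp\min\Big\{1,\frac{\log^2M}{d}\Big\}.
$$

Each draw from this perturbation makes $O(\log M)$ jumps in expectation. Theorems 3 and 4 and Corollary 1 are proved in Appendix A.4.

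## 5 Related Work

**Energy discrepancy.** The maximum likelihood limits of Schröder et al. (2023, 2024) concern the exact functional. The first paper also shows that the sampled loss approximates it as $N$ and $M$ grow. Neither determines the efficiency at finite $M$ or optimises it over perturbations.

**Contrastive estimation.** The argument behind (2) is that of Ma and Collins (2018). They prove that ranking estimators approach full efficiency at rate $O(M^{-1/2})$ for a fixed model and noise distribution. Ceylan and Gutmann (2018) introduce data-dependent noise, and Olmin et al. (2024) connect both methods to contrastive divergence. For the binary noise-contrastive loss, Chehab et al. (2022) optimise the noise in limiting regimes, and Lee et al. (2023) show exponential inefficiency of Gaussian noise. Theorem 1 lets the dimension and $M$ grow together and optimises over all symmetric kernels.

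**Multiproposal sampling.** Resampling from (2) is the Markov chain of Tjelmeland (2004), and $\mathcal J$ is its Dirichlet form. The use of the energy as a test function, as in (3), goes back at least to Caracciolo et al. (1994). The closest quantitative result that we know is due to Pozza and Zanella (2024). For Gaussian proposals and well-conditioned log-concave targets, they bound the spectral gap by $O((\log M+\log d)^2/d)$, while their simulations suggest growth linear in $\log M$. For our efficiency criterion, fixed times are limited to $\log M$, and randomisation attains $\log^2M$.

**Proof techniques.** Lemma 1 below adapts the truncation argument of soft covering and importance sampling (Han and Verdú, 1993; Chatterjee and Diaconis, 2018). Averaging over local parameters is the usual device of local minimax theory (van der Vaart, 1998, Chapter 8).

## 6 Examples

**Independent bits.** For $S=2$, every symmetric rate matrix is a multiple of (5). The Bernoulli perturbation with a random flip probability is therefore optimal in the sense of Corollary 1. For $\tau\le1.05$, it suffices to toss a fair coin between no perturbation and one fixed flip probability.

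**Ising chain.** Let $U=-\beta\sum_{l<d}x_lx_{l+1}$ on $\{-1,1\}^d$, with $\beta>0$ and unit flip rates. The variables $\chi_l=e^{-2\beta x_lx_{l+1}}-1$ are i.i.d. with mean zero and variance $a=4\sinh^2\beta$. The energy is an increasing affine function of $\sum_l\chi_l$, and

$$
G=2\sum_l\chi_l+\sum_l\chi_l\chi_{l+1}.
$$

Hence $r^2=4a/(4a+a^2)=\cosh^{-2}\beta$. By Theorem 3, random flip probabilities come arbitrarily close to efficiency $\rho(\tau\cosh\beta)/\cosh^2\beta$. With the same $M$, every fixed flip probability in $(0,\frac12)$ has efficiency $O(d^{-1/2})$.

**Ising model with unknown field and coupling.** Consider a regular graph of fixed degree at least two, with unit flip rates and $\theta_*\ne0$ in the Dobrushin regime. The left side of (6) equals

$$
\tfrac12\sum_{x\ne x'}\Delta(x,x')\,(p(x)-p(x'))\,\partial U\,(u^\top\partial T)^2,
$$

a sum of non-negative terms. A flip has $\partial T=\pm2(1,s)$, where $s$ is the sum of the neighbouring spins. There are at least three values of $s$, and at most one gives $\partial U=0$. Every local pattern has probability bounded below, so (6) holds. Assumption 2(c) follows in the same way, and Theorem 4 applies.

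## 7 Conclusion and Limitations

In high dimension, the best efficiency of energy discrepancy is determined by the ratio of $\log M$ to the standard deviation of the energy. Fixed diffusion times fall far short of this optimum, while randomised flows attain its order without changing the loss.

**Limitations:** The results are asymptotic and concern well-specified exponential families with a fixed number of parameters. They do not establish an improvement for neural energies at moderate $M$, and we report no experiments. The optimal time scales and the rates (5) need a preliminary parameter estimate. Importance-weighted negatives and $w\ne1$ are not covered.

We also use one perturbed point per observation, as in (1). With $K$ independent redraws, the expected Hessian remains $J$ and the gradient covariance is at least $J/K$. The efficiency can then grow by a factor of at most $K$. Our exponential thresholds thus concern the negatives within one loss term and are not lower bounds on total training cost.

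**Outlook:** It remains open whether tractable flows attain the exact value $\rho(\tau)$ for dependent models, and what replaces Theorem 1 when $k$ grows with $d$.

## Appendix A: Proofs of the Main Results

### A.1 Hiding the Data Point among the Negatives

We use two elementary facts.

**(F1)** The quantity $\operatorname{mmse}(F\mid Y)^{1/2}$ is the $L^2$ distance from $F$ to the functions of $Y$. It is therefore 1-Lipschitz in $F$ and unchanged when a function of $Y$ is added to $F$.

**(F2)** Suppose that two sequences of laws of $(F,Y)$ have total variation distance tending to zero, and that $F^2$ is uniformly integrable under both. Then their values of $\operatorname{mmse}(F\mid Y)$ differ by $o(1)$. For $|F|\le n$ this holds because one minimises the expectation of a loss bounded by $4n^2$. The general case follows by truncation and (F1).

In particular, $\operatorname{mmse}(V\mid V+\zeta)$ is continuous in the positions of the atoms of a finitely supported $V$. Contracting a least favourable prior into the interior of its interval thus costs arbitrarily little.

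**Lemma 1.** *Consider any sequence of positive distributions $p\propto e^{-U}$ and perturbations $q$ such that*

$$
\log M-\big(U(y)-U(x_0)\big)\to+\infty\quad\text{in probability.}
$$

*Let $F$ be conditionally independent of the negatives given $(x_0,y)$, with $F^2$ uniformly integrable. Then $\operatorname{mmse}(F\mid W)=\operatorname{mmse}(F\mid y)+o(1)$.*

*Proof.* By (F1), truncation and rounding reduce the claim to the case where $F$ takes values in a fixed set of $n$ numbers.

Let $\bar p$ be the law of $y$, and put $L(x,y)=p(x)/\bar p(y)$. Symmetry gives $\mathbb P(x_0=x\mid y)=L(x,y)q(x|y)$. Moreover,

$$
L(x_0,y)=e^{U(y)-U(x_0)}\frac{p(y)}{\bar p(y)},\qquad\mathbb E\frac{p(y)}{\bar p(y)}\le1,
$$

so $L(x_0,y)/M\to0$ in probability.

Let $\mathbb Q$ be the law of $W$ under which $y\sim\bar p$ and $z_0,\dots,z_M$ are i.i.d. from $q(\cdot|y)$. The measure $\mathbb P(F=a,W\in\cdot)$ has $\mathbb Q$-density

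$$
\Phi_a=\frac1{M+1}\sum_{j=0}^ML(z_j,y)\,\mathbb P(F=a\mid x_0=z_j,y),
$$

and $\mathbb E_{\mathbb Q}[\Phi_a\mid y]=\mathbb P(F=a\mid y)$.

Split each summand according to whether $L\le\varepsilon M$. The part of $\Phi_a$ with $L\le\varepsilon M$ has conditional variance at most $\varepsilon\,\mathbb P(F=a\mid y)$. The remaining parts have total mean $\mathbb P(L(x_0,y)>\varepsilon M)$ when summed over $a$. By Cauchy–Schwarz,

$$
\sum_a\mathbb E_{\mathbb Q}\big|\Phi_a-\mathbb P(F=a\mid y)\big|\le\sqrt{n\varepsilon}+2\,\mathbb P\big(L(x_0,y)>\varepsilon M\big).
$$

Since $\varepsilon$ is arbitrary, the left side tends to zero. So $(F,W)$ is close in total variation to a pair with the same law of $(F,y)$ in which $F$ and $W$ are conditionally independent given $y$. Now apply (F2). ∎

### A.2 Proof of Theorem 1

By convexity, the convergence in Assumption 1 is locally uniform. We may therefore rotate $Z$ so that $Z_1=(U-\mathbb E_pU)/\sqrt{v_d}$. The models in $\Theta_{d,H}$ are $p_h\propto p\,e^{h^\top Z}$ for $|h|\le H$, with energies $U_h=U-h^\top Z$.

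If $h_d\to h$, the moment generating function of $Z$ under $p_{h_d}$ converges to that of $\mathcal N(h,\mathrm{id})$. Hence its law and all its moments converge. Uniformly in $q$ and $|h|\le H$, the efficiency thus equals

$$
\min_{|u|=1}\operatorname{mmse}_h\big(u^\top Z(x_0)\mid W\big)+o(1).\tag{7}
$$

The case $\tau=0$ follows from (3), so assume $\tau>0$.

**Upper bound.** We may assume $\tau<\infty$. Take any sequence of perturbations and restrict to tilts $p_h\propto p\,e^{hZ_1}$ with scalar $h\in[-H,H]$. Write $X=Z_1(x_0)$ and

$$
\Lambda=X-\min_{0\le j\le M}Z_1(x_j),\qquad\bar\Lambda=\min(\Lambda,2\tau).
$$

The energy is $(\sqrt{v_d}-h)Z_1$ up to a constant. For large $d$ and all $a\ge0$, equation (2) therefore gives

$$
\mathbb P_h(\Lambda>a)\le Me^{-(\sqrt{v_d}-H)a}.
$$

Since $\log M=(2\tau+o(1))\sqrt{v_d}$, it follows that $\Lambda-\bar\Lambda\to0$ in $L^2$, uniformly in $h$.

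Let $\delta$ be the minimax posterior mean for $[0,2\tau]$. It takes values in $[0,2\tau]$. It is Lipschitz because its derivative is a posterior variance, which is at most $\tau^2$. For fixed $h$, both $X-\Lambda$ and $\Lambda+h-X$ are functions of $W$. By (F1),

$$
\operatorname{mmse}_h(X\mid W)=\operatorname{mmse}_h(\Lambda\mid W)
\le\mathbb E_h\big(\bar\Lambda-\delta(\bar\Lambda+h-X)\big)^2+o(1).\tag{8}
$$

Now draw $h$ uniformly from $[-H,H]$. The perturbation does not depend on $h$, so the posterior density of $h$ given $(x_0,W)$ is proportional to

$$
\frac{e^{hX}}{\mathbb E_pe^{hZ_1}}\mathbf 1_{|h|\le H}\ \propto\ e^{-(h-X)^2/2+o(1)}\,\mathbf 1_{|h|\le H},
$$

with a uniform error term. On the event $|X|\le H-\sqrt H$, the posterior density of $h-X$ is thus at most $(1+o(1))/\mathbb P(|\zeta|\le\sqrt H)$ times the standard normal density.

The variable $\bar\Lambda\in[0,2\tau]$ is determined by $(x_0,W)$, and $\delta$ has risk at most $\rho(\tau)$ throughout this interval. Averaging (8) over $h$ gives

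$$
\limsup_{d\to\infty}\min_{|h|\le H}\operatorname{mmse}_h(X\mid W)
\le\frac{\rho(\tau)}{\mathbb P(|\zeta|\le\sqrt H)}+4\tau^2\,\mathbb P\big(|h+\zeta|>H-\sqrt H\big).
$$

The right side does not depend on the perturbations and tends to $\rho(\tau)$ as $H\to\infty$.

**Lower bound.** Fix $H$ and $\varepsilon>0$. We construct a kernel that shifts $Z$ by a prescribed noise, and then make it symmetric.

*Step 1: the noise.* Choose a finitely supported $V\in(0,2\tau)$ with $\operatorname{mmse}(V\mid V+\zeta)\ge\rho(\tau)-\varepsilon$. Choose $\eta>0$ with $2\eta\le V\le2\tau-2\eta$. Let $\xi=(V,\xi_2,\dots,\xi_k)$ have independent entries, with $\xi_i\sim\mathcal N(0,1/\varepsilon)$ for $i\ge2$.

For an independent $Y\sim\mathcal N(h,\mathrm{id})$, the matrix $\mathbb E\operatorname{Cov}(Y\mid Y+\xi)$ is diagonal. Its first entry is $\operatorname{mmse}(V\mid V+\zeta)$ and its other diagonal entries are $1/(1+\varepsilon)$. Hence there is a bounded box $\mathcal B$, partitioned into half-open cubes of side $\eta$, such that

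$$
\mathbb E\big[\operatorname{Var}(u^\top Y\mid Y+\xi)\,;\,Y+\xi\in\mathcal B\big]\ge\rho(\tau)-2\varepsilon\tag{9}
$$

for all $|u|=1$ and $|h|\le H$. Indeed, the omitted part is at most $\mathbb E[|Y-h|^2;Y+\xi\notin\mathcal B]$.

*Step 2: the kernel.* Define a sub-Markov kernel $K$ as follows. Given $x$, draw $\xi$. If $Z(x)+\xi$ lies in a cube $c$ of $\mathcal B$, draw $y$ from $p(\cdot\mid Z\in c)$. Otherwise the move is killed. Let $\bar K$ be the Markov kernel that replaces killing by staying at $x$.

By Assumption 1, there is $\alpha>0$ with $p(Z\in c)\ge\alpha$ for all cubes $c$ and all large $d$. If $K(y|x)>0$, then

$$
\eta\le Z_1(y)-Z_1(x)\le\max V+\eta<2\tau.\tag{10}
$$

In that case $K(y|x)\le p(y)/\alpha\le p(x)e^{-\eta\sqrt{v_d}}/\alpha$. Summing over $x$ gives

$$
\sum_xK(y|x)\le\omega_d:=e^{-\eta\sqrt{v_d}}/\alpha\longrightarrow0.
$$

For $y\ne x$, set

$$
q(y|x)=\frac{K(y|x)+K(x|y)}{1+\omega_d}.
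$$

These entries sum over $y$ to at most one. Placing the remaining mass at $x$ gives a perturbation, and $q(\cdot|x)$ is within total variation distance $2\omega_d$ of $\bar K(\cdot|x)$ for every $x$.

*Step 3: the efficiency.* By compactness, it suffices to bound (7) along sequences $h_d\to h$ and $u_d\to u$. Put $F=u_d^\top Z(x_0)$.

Under $\bar K$, either $y=x_0$, or $Z(y)\in\mathcal B$ and (10) holds. Therefore

$$
U_{h_d}(y)-U_{h_d}(x_0)\le(\max V+\eta)\sqrt{v_d}+O_{\mathbb P}(1).
$$

The same holds under $q$, so Lemma 1 applies to $p_{h_d}$. Together with (F2), it gives

$$
\operatorname{mmse}_q(F\mid W)=\operatorname{mmse}_{\bar K}(F\mid y)+o(1).
$$

Let $\mathcal C$ be the cube containing $Z(x_0)+\xi$, with $\mathcal C=\dagger$ outside $\mathcal B$. Given any value $\mathcal C\ne\dagger$, the variables $x_0$ and $y$ are independent under $\bar K$. Hence

$$
\operatorname{mmse}_{\bar K}(F\mid y)\ge\operatorname{mmse}_{\bar K}(F\mid y,\mathcal C)\ge\mathbb E\big[\operatorname{Var}(F\mid\mathcal C)\,;\,\mathcal C\ne\dagger\big].
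$$

The last expression is a finite sum over cubes. By convergence in law and uniform integrability, it converges to the same expression with $Y$ in place of $Z(x_0)$. Conditioning further on $Y+\xi$ can only reduce it, so the limit is at least $\rho(\tau)-2\varepsilon$ by (9). As $\varepsilon$ is arbitrary, the lower bound holds for every $H$. ∎

### A.3 Proof of Theorem 2

For $x\sim p$ and $x'\sim e^{t\Delta}(\cdot|x)$, put $D_t=U(x')-U(x)$. We first show that, for $t\le1$ and $|\lambda|\le1$,

$$
\mathbb ED_t=t\,\mathbb E_p[\Delta U]+O(t^2d),\qquad
\log\mathbb Ee^{\lambda(D_t-\mathbb ED_t)}\le C\lambda^2td.\tag{11}
$$

For each term $U_\alpha$ of $U$, the function $e^{t\Delta}U_\alpha-U_\alpha$ involves the same coordinates and equals $t\Delta U_\alpha+O(t^2)$. This proves the first claim. It also shows that $\mathbb E[D_t\mid x]$ has coordinate oscillations $O(t)$. By Assumption 2(b), its centred log moment generating function is at most $C\lambda^2t^2d$.

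Given $x$, the coordinates of $x'$ are independent, and each differs from that of $x$ with probability $O(t)$. The $d$ Doob martingale increments of $U(x')$ are therefore bounded and have conditional variances $O(t)$. Using $e^z\le1+z+Cz^2$ for bounded $z$, they contribute at most $C\lambda^2td$, uniformly in $x$. This proves (11).

**First bound.** For $t\le1$, (F1) and (11) give $\mathcal J(U)\le\operatorname{Var}D_t\le Ctd$. For $t>1$, use $\mathcal J(U)\le\operatorname{Var}_pU\le Cd$.

**Second bound.** A variance is half the expected squared difference of two independent copies. Apply this to (2), taking $x_0$ as one copy. The weight of $x_j$ is at most $\min(1,e^{U(x_0)-U(x_j)})$, and $U(x_j)-U(x_0)$ has the law of $D_{2t}$ for $j\geq1$. Since $a^2e^{-|a|/2}\le4$,

$$
\mathcal J(U)\le\frac M2\,\mathbb E\big[\min(1,e^{-D_{2t}})D_{2t}^2\big]\le2M\phi_t(\tfrac12),
$$

where

$$
\phi_t(\lambda)=\mathbb Ee^{-\lambda D_{2t}}=\sum_{x,x'}p(x)^{1-\lambda}\,e^{2t\Delta}(x'|x)\,p(x')^\lambda.
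$$

This function is convex and symmetric about $\lambda=\frac12$, so it is smallest there.

By (11) and Assumption 2(c), there is $t_0\in(0,\frac12]$ such that $\log\phi_t(\lambda)\le-\lambda\sigma td+C\lambda^2td$ for $t\le t_0$ and $\lambda\in[0,1]$. A small fixed $\lambda$ gives $\phi_t(\frac12)\le e^{-ctd}$ for $t\le t_0$.

Moreover, $\phi_t(\frac12)=\|e^{t\Delta}\sqrt p\|_{\ell^2}^2$ is non-increasing in $t$, because $\Delta$ is negative semidefinite. After reducing $c$, we obtain $\phi_t(\frac12)\le e^{-cs}$ for all $t$.

Finally, use the first bound when $cs\le\log(M+1)$ and the second otherwise. This gives $\mathcal J(U)=O(\log(M+1))$. The efficiency bound follows from $\operatorname{Var}_pU\asymp d$. ∎

### A.4 Proofs for Randomised Heat Flows

**Lemma 2.** *Let Assumption 2(a) and (b) hold. Let $f$ be local, $t\le1$, $x_0\sim p$ and $y\sim e^{t\Delta}(\cdot|x_0)$. Then*

$$
\big\|f(y)-f(x_0)-t\,\mathbb E_p[\Delta f]\big\|_{L^2}\le C(\sqrt{td}+t^2d),\qquad
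\|e^{t\Delta}p-p\|_{\ell^1}\le Ct\sqrt d.
$$

*Proof.* Let $(X_s)$ be the Markov process started at $x_0$. Dynkin's formula gives

$$
f(X_t)-f(X_0)=t\Delta f(X_0)+\int_0^t\big(\Delta f(X_s)-\Delta f(X_0)\big)\,ds+\mathcal M_t,
$$

where $\mathcal M$ is a martingale. The total jump rate is $O(d)$ and the jumps of $f$ are bounded, so $\mathbb E\mathcal M_t^2\le Ctd$.

The function $\Delta f$ is local, so the first term has standard deviation $O(t\sqrt d)$. The integral is bounded in absolute value by $Ct$ times the number of jumps, which is dominated by a Poisson variable of mean $Ctd$. Adding these bounds proves the first claim.

For the second, the semigroup contracts $\ell^1$. Hence $\|e^{t\Delta}p-p\|_{\ell^1}\le t\|\Delta p\|_{\ell^1}=t\,\mathbb E_p|G|\le Ct\sqrt d$. ∎

**Lemma 3.** *Let $A$ have a fixed law with finite support, and let Assumption 2(a) and (b) hold for each generator $\Delta_a$. Let $q=\mathbb Ee^{t_A\Delta_A}$ and $t=\max_at_a$. Suppose that $t=O(d^{-1/2})$, that $td\to\infty$, and that*

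$$
\frac{\log M-\max_at_a\mathbb E_p[\Delta_aU]}{\sqrt{td}}\to+\infty.
$$

*Then for local $f$, with $A$ denoting the label used to draw $y$,*

$$
\mathcal J(f)=\operatorname{mmse}\big(t_A\mathbb E_p[\Delta_Af]\ \big|\ y\big)+o(t^2d^2).
$$

*Proof.* Since $t^2d=O(1)$, the first error bound in Lemma 2 is $O(\sqrt{td})$ for every label. Applied to $U$, it verifies the hypothesis of Lemma 1. Applied to $f$, it shows that $(f(y)-f(x_0))/(td)$ is within $o(1)$ in $L^2$ of the bounded variable $F=t_A\mathbb E_p[\Delta_Af]/(td)$. By (F1) and Lemma 1,

$$
\frac{\mathcal J(f)}{t^2d^2}=\operatorname{mmse}(F\mid W)+o(1)=\operatorname{mmse}(F\mid y)+o(1).\qquad∎
$$

**Proof of Theorem 3(i).** Let $A$ be uniform on $\{0,1\}$ and $t_A=At$. We have $td\asymp\log M$ and $\log M-t\,\mathbb E_p[\Delta U]=\log^{2/3}M$, so Lemma 3 applies. It gives

$$
\mathcal J(U)=\big(\operatorname{mmse}(A\mid y)+o(1)\big)\log^2M.
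$$

As $t\sqrt d\to0$, Lemma 2 shows that $(A,y)$ is within $o(1)$ in total variation of an independent pair. By (F2), $\operatorname{mmse}(A\mid y)\to\frac14$. ∎

**Proof of Theorem 3(ii).** By (4), $\mathbb E_p[\Delta U]/g_d=(r+o(1))\sqrt{v_d}$. Since $r\max V<2\tau$, Lemma 3 applies and gives

$$
\mathcal J(U)/v_d=r^2\operatorname{mmse}(V\mid y)+o(1).
$$

It remains to compare observing $y$ with observing $V+\zeta$.

Put $\hat G=G/g_d$ and $\tilde p_s=p\exp(s\hat G-s^2/2)$. We show that $\tilde p_s$ approximately solves the rescaled heat equation for $s$ in a bounded interval. A jump changes $\hat G$ by $O(d^{-1/2})$, and the ratios $p(x')/p(x)$ across jumps are bounded. Taylor expansion therefore gives

$$
g_d^{-1}\Delta\tilde p_s=\tilde p_s\big(\hat G+s\,\Gamma/g_d^2+O(d^{-1/2})\big),
$$

where

$$
\Gamma(x)=\sum_{x'\ne x}\Delta(x,x')\frac{p(x')}{p(x)}\big(G(x')-G(x)\big).
$$

The function $\Gamma$ is local. Exchanging $x$ and $x'$ and using (4), we find $\mathbb E_p\Gamma=-\mathbb E_p[\Delta G]=-\mathbb E_pG^2$. Hence $1+\Gamma/g_d^2\to0$ in $L^2(p)$.

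On the other hand, $\partial_s\tilde p_s=\tilde p_s(\hat G-s)$. Assumption 2(b) bounds each exponential moment of $\hat G$ uniformly in $d$. By Cauchy–Schwarz,

$$
\|g_d^{-1}\Delta\tilde p_s-\partial_s\tilde p_s\|_{\ell^1}\to0
$$

uniformly for bounded $s$. Since $\tilde p_0=p$, Duhamel's formula and $\ell^1$ contraction yield

$$
\|e^{s\Delta/g_d}p-\tilde p_s\|_{\ell^1}\to0\qquad\text{for every }s\ge0.\tag{12}
$$

Taking total masses in (12) gives $\mathbb E_pe^{s\hat G}\to e^{s^2/2}$ for $s\ge0$. The variables $\hat G$ are uniformly sub-Gaussian, so every subsequential limit has an entire moment generating function with these values. Thus $\hat G\Rightarrow\mathcal N(0,1)$ under $p$.

Let $\nu$ be the law of $V$, and define

$$
\Psi(z)=\min_a\sum_s\nu(s)\,e^{sz-s^2/2}(s-a)^2.
$$

This function is continuous and grows at most exponentially. Estimators of $V$ may be restricted to the convex hull of its support, so (12) gives

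$$
\operatorname{mmse}(V\mid y)=\mathbb E_p\Psi(\hat G)+o(1)\longrightarrow\mathbb E\Psi(\zeta)=\operatorname{mmse}(V\mid V+\zeta).
$$

The last equality holds because $e^{sz-s^2/2}$ is the density of $\mathcal N(s,1)$ relative to $\mathcal N(0,1)$. The supremum over $V$ follows by contracting the least favourable prior on $[0,2\tau/r]$. ∎

**Proof of Corollary 1.** The rates (5) are positive and symmetric, and

$$
\frac{(R\mu)(a)}{\mu(a)}=\sum_b\mu(b)\big(\log\mu(b)-\log\mu(a)\big)=\theta_*\big(\varphi(a)-\mathbb E_\mu\varphi\big).
$$

Thus $G=U-\mathbb E_pU$ at $\theta_*$. We have $r=1$ and may take $g_d=\sqrt{v_d}$.

Every sequence $\theta_d\in\Theta_{d,H}$ converges to $\theta_*$. By continuity of the single-coordinate moments, $p_{\theta_d}$ satisfies the hypotheses of Theorem 3(ii) with the same generator, the same $g_d$, and the same limits $\tau$ and $r=1$. The efficiency therefore converges to $\operatorname{mmse}(V\mid V+\zeta)$ uniformly on $\Theta_{d,H}$. A contracted least favourable prior makes this at least $\rho(\tau)-\varepsilon$. ∎

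**Proof of Theorem 4.** The upper bound for every $q'$ follows from (3), from $v_d\asymp d$, and from $\operatorname{eff}\le1$.

For the lower bound, take any sequence of unit vectors $u$ and put $f=u^\top T$. The variable $F=d^{-1}\mathbb E_p[\Delta_Af]$ is bounded. For $A=(i,j,\pm)$, it equals $d^{-1}\mathbb E_p[\Delta f]\pm m_{ij}$, where

$$
m_{ij}=\frac1{b^2d}\,\mathbb E_{x\sim p}\sum_{x'\ne x}\Delta(x,x')\,\partial T_i\,\partial T_j\,\partial f.
$$

By (6), $\sum_{i,j}u_i\theta_{*,j}m_{ij}\ge c_0/b^2$. Cauchy–Schwarz then gives

$$
\operatorname{Var}F=k^{-2}\sum_{i,j}m_{ij}^2\ge c_1:=\frac{c_0^2}{k^2b^4|\theta_*|^2}.
$$

By Lemma 2, $(A,y)$ is within total variation distance $Ct\sqrt d\le C\kappa$ of an independent pair. As $F$ is bounded, $\operatorname{mmse}(F\mid y)\ge c_1-C'\kappa$.

Choose $\kappa$ so small that $C'\kappa\le c_1/2$ and $t\,\mathbb E_p[\Delta_aU]\le\frac12\log M$ for every label $a$. This choice does not depend on $u$. Lemma 3 now gives

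$$
\mathcal J(f)\ge\big(c_1/2-o(1)\big)\,\kappa^2\min(\log^2M,d).
$$

Since $\operatorname{Var}_pf\le Cd$ uniformly in $u$, the claim follows. ∎
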